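\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\nmsq}[1]{\|#1\|_2^2}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\simi}{\sigma_{\min}}
\newcommand{\lami}{\lambda_{\min}^+}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Span}{span}
\allowdisplaybreaks

\begin{document}

\title[Block GMIRK for positive semidefinite systems]{A greedy block inertial Kaczmarz method solves dense positive semidefinite systems with few large outlying eigenvalues in deterministic nearly linear time}
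\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The greedy multi-step inertial randomized Kaczmarz (GMIRK) method of Su, Han, Zeng and Xie converges on every run, and its guaranteed rate improves when all rows are nearly parallel. We show that a block form of this coherence can be created deterministically, and we use it to derandomize fast solvers for systems with outlying eigenvalues. Let $M$ be an $m\times m$ positive semidefinite matrix given by its entries. Suppose that, for given $k$ and $\kappa\ge1$, the sum of all but its $k$ largest eigenvalues is at most $\kappa m$ times its smallest nonzero eigenvalue. We prove that a consistent system $My=b$ can be solved to relative error $\varepsilon$ in the $M$-seminorm by a deterministic algorithm using
$\widetilde O(mk^{\omega-1}+m^2\sqrt{\kappa}\log(1/\varepsilon))$
exact arithmetic operations, where $\omega$ is an exponent of matrix multiplication. The bound does not depend on the $k$ largest eigenvalues. For bounded $\kappa$ it is nearly linear in the number of entries when $k\le m^{0.728}$, or when $k\le\sqrt m$ with classical matrix multiplication. To our knowledge, such bounds were known only for randomized algorithms.
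\end{abstract}

\maketitle

\section{Introduction}

We study a consistent linear system
\begin{equation}\label{eq:Ax}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
together with its positive semidefinite form
\begin{equation}\label{eq:My}
My=b,\qquad M=AA\T,\quad x=A\T y.
\end{equation}
Every symmetric positive semidefinite (PSD) matrix $M$ has such a factorization, and our algorithms need only the entries of $M$. Dense systems of the form \eqref{eq:My} are the main computational task in kernel ridge regression and Gaussian process regression. There $M$ typically has a moderate number $k$ of large eigenvalues and is well conditioned apart from them.

The Kaczmarz method \cite{Kac37} solves \eqref{eq:Ax} by projecting onto one equation at a time. Strohmer and Vershynin \cite{SV09} proved that a random choice of equations gives linear convergence in expectation, and Needell and Tropp \cite{NT14} analyzed projections onto random blocks of a row paving. Bai and Wu \cite{BW18} restricted the choice to equations with large residuals. Su, Han, Zeng and Xie \cite{SHZX23} combined this greedy criterion with the inertial step of He, Wang and Dong \cite{HWD23}. Their GMIRK method satisfies its error bound on every run, and inertia improves the rate in that bound by the factor $1/(1-\delta_{\min}^2)$, where $\delta_{\min}$ is the smallest coherence between two rows. This suggests that greed can replace randomness and that inertia can remove a large singular value. However, one orthogonal pair of rows makes $\delta_{\min}=0$, and the result does not cover many large singular values.

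For $k$ large outlying eigenvalues, the fastest known solvers are randomized. Assume for the moment that the other eigenvalues are within a constant factor of each other, and ignore the accuracy. The conjugate gradient (CG) method then costs $O(m^2k)$ operations \cite{AL86}, and this is essentially unavoidable for methods that use only matrix--vector products \cite{DLNR24}. Derezi\'nski and Yang \cite{DY24} reached $\tO(m^2+mk^{\omega-1})$ with a randomized block Kaczmarz method. An accelerated version was given in \cite{DNRY25}, a subspace-constrained method with small memory in \cite{LR25}, and Derezi\'nski and Sidford \cite{DS25} obtained $\tO(m^2+k^\omega)$ by recursive preconditioning. These algorithms rely on random transforms, random blocks or random sketches. On the deterministic side, greedy selection is known to match random selection when $k=0$ \cite{GO12}. We know of no deterministic solver that matches the bound of \cite{DY24} for general $k$. The gap between deterministic and randomized running times in linear algebra is emphasized as an open question in \cite{BDMRSW24}.

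In this paper, we remove the randomness from the bounds of \cite{DY24,DNRY25} for PSD systems. Suppose that we are given $k$ and $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
\frac1m\sum_{j>k}\lambda_j(M)\le\kappa\,\lami(M),
\end{equation}
where $\lami(M)$ is the smallest nonzero eigenvalue. Our main result, Theorem~\ref{thm:main}, is a deterministic algorithm that solves \eqref{eq:My} to relative error $\varepsilon$ in the $M$-seminorm using
\begin{equation}\label{eq:cost}
\tO\big(mk^{\omega-1}+m^2\sqrt\kappa\,\log(1/\varepsilon)\big)
\end{equation}
exact arithmetic operations and $\tO(mk)$ working memory. The largest $k$ eigenvalues do not enter, even logarithmically. For \eqref{eq:Ax} the same bound holds for computing $y$ once $AA\T$ is stored, as is common for greedy Kaczmarz methods \cite{BW18,SHZX23}. The cost of forming $AA\T$ is not included.

The main idea is to create the coherence from which GMIRK benefits. We divide the rows into about $m/k$ weighted blocks of size $\tO(k)$ so that every block spectrally approximates every other block, up to an additive error of the order of the left side of \eqref{eq:kappa}. An iterate that satisfies one block is then nearly free of the outlying directions in all blocks. The inertial step preserves this advantage while the next block is processed, and the greedy rule finds a block with a large residual. Thus the previous block serves as the preconditioner. We construct the blocks deterministically in $\tO(mk^{\omega-1})$ operations, by a butterfly network of spectral halvings.

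In addition, we give a simple variant that needs no preprocessing (Theorem~\ref{thm:lazy}). Suppose that $M$ is positive definite, that $\lambda_{k+1}=O(\lambda_m)$ is known up to a constant factor, and that $k\log(\lambda_1/\lambda_{k+1})=O(\sqrt m)$. Then the variant uses $O(m^2\log(1/\varepsilon))$ operations, with no hidden logarithms.

\subsection{Notations and preliminaries}
We write $[m]=\{1,\dots,m\}$, $a_i\T$ for the $i$-th row of $A$, and $\simi(A)$ for the smallest nonzero singular value of $A\ne0$. Subscripts such as $A_J$, $M_{J,J'}$ and $b_J$ select submatrices and subvectors, $\dagger$ denotes the Moore--Penrose pseudoinverse, and $\preceq$ is the Loewner order. For a PSD matrix $G$ with eigenvalues $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$, we set $\|y\|_G=(y\T Gy)^{1/2}$ and
\begin{equation}\label{eq:kyfan}
\tau_k(G):=\sum_{j>k}\lambda_j(G)=\min_P\,\tr\big((I-P)G\big),
\end{equation}
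where the minimum is over orthogonal projectors of rank at most $k$ (Ky Fan's principle). Note that $\simi^2(A)=\lami(M)$ and $\|y-M^\dagger b\|_M=\nm{A\T y-A^\dagger b}$. For a weight vector $w\in\R^m_+$ we define
\[
H(w):=\sum_{i=1}^m w(i)\,a_ia_i\T .
\]

We count exact arithmetic operations, square roots and comparisons on real numbers. The notation $\tO$ hides only a fixed power of $\log(2m)$. We fix a recursive algorithm that multiplies $N\times N$ matrices in $O(N^\omega)$ operations and $O(N^2)$ memory, with $2<\omega\le3$. One may take $\omega=3$, or $\omega=2.372$ \cite{ADVXXZ25}, or any later improvement. The pseudoinverse of an $N\times N$ matrix can then be computed in $O(N^\omega)$ operations from the rank factorization of \cite{IMH82}, and its characteristic polynomial in $O(N^\omega\log(2N))$ operations \cite{KG85}. Both algorithms are deterministic and use $\tO(N^2)$ memory for $N\le m$.

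We also use the following consequence of Lieb's concavity theorem \cite[Corollary 3.3]{Tro12}. For a fixed symmetric matrix $B$ and a bounded random symmetric matrix $X$,
\begin{equation}\label{eq:lieb}
\mathbb E\,\tr\exp(B+X)\le\tr\exp\big(B+\log\mathbb E\,e^{X}\big).
\end{equation}

\subsection{Organization}
Section~\ref{sec:method} introduces the block GMIRK method and proves its convergence. Section~\ref{sec:paving} constructs the blocks. Section~\ref{sec:solver} proves the bound \eqref{eq:cost} and presents the variant without preprocessing. Section~\ref{sec:conclusion} discusses limitations and open problems.

\section{The block greedy multi-step inertial Kaczmarz method}\label{sec:method}

We allow a row to be shared among several blocks. This is needed because an outlying direction may be carried by a single row.

\begin{definition}\label{def:paving}
A \emph{weighted paving} is a family $w_1,\dots,w_q\in\R^m_+$ with $\sum_jw_j=\one$. Its blocks are $J_j=\supp w_j$. Let $W_j=\diag(w_j)$ and $H_j=H(w_j)$, let $\Pi_j$ be the orthogonal projector onto $\Span\{a_i:i\in J_j\}$, and let $Q_j=I-\Pi_j$. The paving has \emph{width at most $\gamma$} for $A$ if
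\[
Q_iH_jQ_i\preceq\gamma I\qquad\text{for all }i,j\in[q].
\]
\end{definition}

The method is described in Algorithm~\ref{alg:block}. Our results hold for every choice in Step 2. To obtain a deterministic algorithm, we take the first index that maximizes $R_j$.

\begin{algorithm}[htpb]
\caption{Block GMIRK method}\label{alg:block}
\begin{algorithmic}
\Require $A$, $b$, a weighted paving $w_1,\dots,w_q$, $t=0$ and $x^{(0)}\in\R^n$.
\begin{enumerate}
\item[1:] Let $r=Ax^{(t)}-b$, and stop if $r=0$. Compute $R_j=r\T W_jr$ for $j\in[q]$.
\item[2:] Select any $j_t$ from
\[
\mathcal I_t=\Big\{j\ \Big|\ R_j\ge\tfrac12\Big(\max_{i\in[q]}R_i+\tfrac1q\nmsq r\Big)\Big\}.
\]
\item[3:] If $t=0$, set $u^{(t)}=x^{(t)}$. Otherwise set $g^{(t)}=A\T W_{j_t}r$ and
\[
u^{(t)}=x^{(t)}+\beta_t\,\Pi_{j_{t-1}}g^{(t)},\qquad \beta_t=\frac{R_{j_t}}{\nmsq{Q_{j_{t-1}}g^{(t)}}}.
\]
\item[4:] With $J=J_{j_t}$, set $x^{(t+1)}=u^{(t)}-A_J^\dagger(A_Ju^{(t)}-b_J)$.
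\item[5:] Increase $t$ by one, and go to Step 1 unless the iteration limit is reached.
\end{enumerate}
\Ensure The last iterate.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Suppose that every block is a single row, and write $a=a_{j_t}$ and $a'=a_{j_{t-1}}$. Then Step 3 reads
\[
u^{(t)}=x^{(t)}+\frac{\inn{a,a'}\,(\inn{a,x^{(t)}}-b_{j_t})}{\nmsq a\nmsq{a'}-\inn{a,a'}^2}\,a',
\]
which is exactly the inertial step of \cite{HWD23,SHZX23}. For rows of unit norm, $\mathcal I_t$ is the greedy index set of \cite{BW18}.
\end{remark}

In this section, $x^\star$ denotes the solution of \eqref{eq:Ax} nearest to $x^{(0)}$, and $e^{(t)}=x^{(t)}-x^\star$. Step 4 gives
\begin{equation}\label{eq:proj}
e^{(t+1)}=Q_{j_t}(u^{(t)}-x^\star).
\end{equation}
We begin with two lemmas. The first shows that the method is well defined, and the second bounds the cost of an iteration.

\begin{lemma}\label{lem:defined}
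Suppose that $r\neq0$ at iteration $t$. Then $\mathcal I_t$ is nonempty and $R_{j_t}\ge\nmsq r/q$. If $t\ge1$, then $d^{(t)}:=Q_{j_{t-1}}g^{(t)}$ satisfies $\inn{d^{(t)},e^{(t)}}=R_{j_t}$, and in particular $d^{(t)}\ne0$.
\end{lemma}

\begin{proof}
Since $\sum_jR_j=\nmsq r$, we have $\max_jR_j\ge\nmsq r/q$. This gives the first two claims. For $t\ge1$, \eqref{eq:proj} implies $Q_{j_{t-1}}e^{(t)}=e^{(t)}$. Since $r=Ae^{(t)}$, we get $\inn{d^{(t)},e^{(t)}}=\inn{g^{(t)},e^{(t)}}=r\T W_{j_t}r$.
\end{proof}

\begin{lemma}\label{lem:cost}
Suppose that $x^{(0)}=0$, $q\le m$, and all blocks have at most $s$ rows. After $O(qs^\omega)$ operations of preprocessing, Algorithm~\ref{alg:block} can be run from the entries of $M$, maintaining $y^{(t)}$ with $x^{(t)}=A\T y^{(t)}$, in $O(ms)$ operations per iteration.
\end{lemma}

\begin{proof}
Precompute $M_{J,J}^\dagger$ for all blocks $J$, and maintain $y$ and $r=My-b$. Steps 1 and 2 cost $O(m+qs)$. Let $J=J_{j_t}$, $J'=J_{j_{t-1}}$, $z=(W_{j_t}r)_J$ and $c=M_{J',J'}^\dagger M_{J',J}z$. Then
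\[
\Pi_{j_{t-1}}g^{(t)}=A_{J'}\T c,\qquad \nmsq{d^{(t)}}=z\T M_{J,J}z-c\T M_{J',J}z .
\]
Hence Step 3 adds $\beta_tc$ to $y_{J'}$. After $r$ has been updated, Step 4 subtracts $M_{J,J}^\dagger r_J$ from $y_J$. Each of these two changes is found in $O(s^2)$ operations and affects at most $s$ entries of $y$. So $r$ can be updated in $O(ms)$ operations.
\end{proof}

\subsection{Convergence analysis}
The rate is controlled by the width of the paving.

\begin{theorem}\label{thm:rate}
Suppose that the paving has width at most $\gamma>0$. Then the iterates of Algorithm~\ref{alg:block} satisfy $\nm{x^{(1)}-x^\star}\le\nm{x^{(0)}-x^\star}$ and, for every $t\ge1$ at which the algorithm has not stopped,
\[
\nmsq{x^{(t+1)}-x^\star}\le\Big(1-\frac{\simi^2(A)}{q\gamma}\Big)\nmsq{x^{(t)}-x^\star}.
\]
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:proj}. Let $t\ge1$, and abbreviate $e=e^{(t)}$, $g=g^{(t)}$, $d=d^{(t)}$ and $R=R_{j_t}$. The vector $g$ is a combination of the rows in $J_{j_t}$, so $Q_{j_t}g=0$. Since $\Pi_{j_{t-1}}g=g-d$, equation \eqref{eq:proj} becomes
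\begin{equation}\label{eq:oblique}
e^{(t+1)}=Q_{j_t}(e-\beta_td).
\end{equation}
By Lemma~\ref{lem:defined} and the choice of $\beta_t$,
\[
\nmsq{e^{(t+1)}}\le\nmsq{e-\beta_td}=\nmsq e-\frac{R^2}{\nmsq d}.
\]
Moreover, $g=H_{j_t}e$ and $R=e\T H_{j_t}e$, so
\[
\nmsq d\le\nmsq{Q_{j_{t-1}}H_{j_t}^{1/2}}\,\nmsq{H_{j_t}^{1/2}e}\le\gamma R.
\]
Thus the squared error decreases by at least $R/\gamma\ge\nmsq{Ae}/(q\gamma)$. Finally, $e^{(0)}$ and all updates lie in $\Range(A\T)$, which gives $\nmsq{Ae}\ge\simi^2(A)\nmsq e$.
\end{proof}

\begin{remark}
For single rows of unit norm, the width is at most $1-\delta_{\min}^2$. Theorem~\ref{thm:rate} then gives the factor $1-\simi^2(A)/((1-\delta_{\min}^2)m)$, which is the factor of \cite{SHZX23} with $m$ in place of $m-2$. The number $\delta_{\min}$ is fixed by the matrix, whereas the width depends on a paving that we are free to design.
\end{remark}

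\subsection{A geometric interpretation}
By \eqref{eq:oblique}, an iteration can be viewed as two moves. The first is an exact line search along $d^{(t)}$, which stays in the solution set of the previous block. It is a block form of the oblique projection of \cite{LWBX22}. The second is the projection onto the solution set of the new block. No factorization involving both blocks is needed.

The following example shows what inertia contributes. Let $a_i=(\sqrt\Lambda,\mathbf e_i)\in\R^{1+m}$, where $\mathbf e_i$ is a coordinate vector, so that $M=I+\Lambda\one\one\T$ has one outlying eigenvalue. Partition the rows into $q\ge2$ blocks of equal size $s$. If $(\xi,v)$ is orthogonal to the rows of one block, then $v_l=-\sqrt\Lambda\,\xi$ on that block. Its inner products with the rows of another block are therefore differences of $s$ disjoint pairs of entries of $v$. Hence the width is at most $2$, and Algorithm~\ref{alg:block} has the factor $1-1/(2q)$ for every $\Lambda$.

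Now omit the inertial step. Let $\hat a_j$ be the normalized sum of the rows in block $j$, and let the initial error lie in the span of these vectors. On this span, projecting onto block $j$ removes only the component along $\hat a_j$. For $i\ne j$ we have $\inn{\hat a_i,\hat a_j}=s\Lambda/(s\Lambda+1)$. So every projection after the first removes at most a fraction $2/(s\Lambda+1)$ of the squared error, under any selection rule.

\section{A deterministic construction of coherent pavings}\label{sec:paving}

We now construct a weighted paving with blocks of size $\tO(k)$ and width $O(\tau_k(M)/m)$. We need three lemmas. The first estimates a spectral tail at a cost that does not depend on the range of the eigenvalues.

\begin{lemma}\label{lem:tail}
Given a PSD matrix $G\in\R^{N\times N}$ and $k\ge1$, a number $T$ with $\tau_k(G)\le T\le3\tau_k(G)$ can be computed deterministically in $O(N^\omega\log(2N))$ operations.
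\end{lemma}

\begin{proof}
Write $\tau=\tau_k(G)$ and $\lambda_j=\lambda_j(G)$. The characteristic polynomial gives the elementary symmetric functions $c_1,\dots,c_N$ of the eigenvalues. If $N\le k$ or $c_{k+1}=0$, then $\tau=0$ and we return $0$. Otherwise let $T_0=c_{k+1}/c_k$. Every set of $k+1$ indices contains an index larger than $k$, so $c_{k+1}\le c_k\tau$. Also,
\[
(k+1)c_{k+1}=\sum_{|S|=k}\Big(\prod_{i\in S}\lambda_i\Big)\sum_{j\notin S}\lambda_j\ge c_k\tau .
\]
Hence $T_0\le\tau\le(k+1)T_0\le NT_0$.

Descartes' rule of signs is exact for polynomials with only real roots. Thus the number of eigenvalues greater than $\xi$ equals the number of sign changes in the coefficients of $z\mapsto\det((z+\xi)I-G)$. These coefficients follow from the characteristic polynomial in $O(N^2)$ operations. Compute the count for the thresholds $\xi=2^iT_0/N$, $0\le i\le\lceil2\log_2N\rceil$. For each $j>k$, the counts identify the smallest threshold that is at least $\lambda_j$. This threshold is at most $2\lambda_j+T_0/N$. The sum $T$ of these thresholds satisfies $\tau\le T\le2\tau+T_0\le3\tau$.
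\end{proof}

The second lemma finds signs of small matrix discrepancy in matrix multiplication time. It uses a pessimistic estimator in the manner of Wigderson and Xiao \cite{WX08}. We evaluate the estimator by recursive delayed updates, as in algebraic matching algorithms \cite{MS04,Har09}, over a ring of truncated power series, as in \cite{San05}. Signs without the logarithmic loss can be found in deterministic polynomial time \cite{EJ26}, but here the exponent of the running time is what matters.

\begin{lemma}\label{lem:sign}
Let $0<\eta\le1$ and $L\ge\ln(4N)$. Let $K$ be the Gram matrix of vectors $v_1,\dots,v_N$, and suppose that $\nm K\le1$ and $K_{ii}\le\eta^2/(2L)$ for all $i$. Then signs $\xi_i\in\{\pm1\}$ with
\[
\Big\|\sum_{i=1}^N\xi_iv_iv_i\T\Big\|_2\le\eta
\]
can be computed deterministically from $K$ in $O((L/\eta)^3N^\omega)$ operations.
\end{lemma}

\begin{proof}
The norm depends only on $K$ and the signs, so we may assume that $v_i\in\R^N$. Let $X_i=v_iv_i\T$ and $\theta=2L/\eta$. Then $\sum_iX_i\preceq I$ and
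\[
\log\cosh(\theta X_i)\preceq\tfrac12\theta^2X_i^2=\tfrac12\theta^2K_{ii}X_i\preceq LX_i .
\]
Define
\[
\Phi_t=\sum_{\sigma=\pm1}\tr\exp\Big(\sigma\theta\sum_{i\le t}\xi_iX_i+L\sum_{i>t}X_i\Big),\qquad 0\le t\le N.
\]
We have $\Phi_0\le2Ne^L$. By \eqref{eq:lieb} and the monotonicity of $\tr\exp$, the average of $\Phi_t$ over the two values of $\xi_t$ is at most $\Phi_{t-1}$.

Let $\widetilde\Phi_t$ be obtained by replacing $\exp$ with its Taylor polynomial of degree $p=\lceil4\theta\rceil$. The matrices in the exponents have norm at most $\theta$, and
\[
\sum_{j>p}\frac{\theta^j}{j!}\le2^{-p}e^{2\theta}\le e^{-\theta/2}\le\frac1{4N}.
\]
Thus $|\widetilde\Phi_t-\Phi_t|\le1/2$. For $t=1,\dots,N$, choose $\xi_t$ to minimize $\widetilde\Phi_t$. Then $\Phi_t\le\Phi_{t-1}+1$, and so
\[
\exp\Big(\theta\Big\|\sum_i\xi_iX_i\Big\|_2\Big)\le\Phi_N\le2Ne^L+N\le e^{2L}.
\]
This is the required bound.

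It remains to make these choices quickly. We work over the ring $\R[z]/(z^{p+1})$. For $u\in\R^N$, let
\[
F(u)=\det(I-z\diag(u)K),\qquad Z(u)=K(I-z\diag(u)K)^{-1}.
\]
Since $\tr((\diag(u)K)^j)=\tr((\sum_iu_iX_i)^j)$, we have
\[
-\log F(u)=\sum_{j=1}^p\frac{z^j}{j}\tr\Big(\Big(\sum_iu_iX_i\Big)^j\Big).
\]
So the truncated trace exponential of $\sum_iu_iX_i$ is an explicit affine function of the coefficients of $\log F(u)$. Suppose that $u'-u$ is supported on an index set $S$, and put $D=\diag((u'-u)_S)$ and $Z=Z(u)$. The matrix determinant lemma and the Woodbury identity give
\begin{align}
F(u')&=F(u)\det(I-zDZ_{S,S}),\label{eq:detupdate}\\
Z(u')&=Z+z\,Z_{:,S}(I-zDZ_{S,S})^{-1}DZ_{S,:}.\label{eq:Zupdate}
\end{align}
We keep two vectors $u^\sigma$, $\sigma=\pm1$, both initially $L\one$. Choosing $\xi_t$ replaces the $t$-th entry of $u^\sigma$ by $\sigma\theta\xi_t$. By \eqref{eq:detupdate}, both candidate values of $\widetilde\Phi_t-\widetilde\Phi_{t-1}$ can be computed in $O(p^2)$ operations from the two current entries $Z(u^\sigma)_{tt}$.

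We process an interval of indices recursively, given the current principal submatrices of the two matrices $Z(u^\sigma)$ on that interval. For a single index, we choose its sign. Otherwise we split the interval into halves $S$ and $S'$, and process $S$. We then apply \eqref{eq:Zupdate} to the stored submatrices to obtain the new submatrices on $S'$, and process $S'$. For an interval of length $N'$ this update costs $O(p^3(N')^\omega)$. Indeed, the inverse is a Neumann series with $p+1$ terms, and a matrix product over the ring takes $O(p^2)$ real matrix products. Since $\omega>1$, the costs over all levels sum to $O(p^3N^\omega)$. The initial matrix $Z(L\one)=\sum_{j=0}^p(zL)^jK^{j+1}$ is computed within the same bound.
\end{proof}

The third lemma splits a block into two similar halves. For an orthogonal projector $P$ on $\R^n$, define
\[
f_P(w):=\tr\big((I-P)H(w)\big),\qquad \widehat H_P(w):=H(w)+\frac{f_P(w)}{k}\,I .
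\]
Both quantities are linear in $w$, which will allow us to compose many splittings. The use of ridge leverage scores, and the guarantee for all $P$ at once, follow the randomized sampling results of \cite{CMM17,MM17}.

\begin{lemma}\label{lem:halve}
Let $k\ge1$, $0<\eta\le1$, $L\ge\ln(4m)$, $\delta=\eta^2/(2L)$ and $h=(2k+1)/\delta$. Let $w\in\R^m_+$ have support $J$ of size $N$. From $w$ and $M_{J,J}$ one can compute, deterministically and in $O((L/\eta)^3N^\omega)$ operations, vectors $w^+,w^-\in\R^m_+$ with $w^++w^-=w$ such that
\begin{equation}\label{eq:size}
|\supp w^\pm|\le(1+3\eta)N/2+h
\end{equation}
and, for every orthogonal projector $P$ of rank at most $k$,
\begin{align}
(1-40\eta)f_P(w)&\le2f_P(w^\pm)\le(1+40\eta)f_P(w),\label{eq:fhalf}\\
(1-40\eta)\widehat H_P(w)&\preceq2\widehat H_P(w^\pm)\preceq(1+40\eta)\widehat H_P(w).\label{eq:Hhalf}
\end{align}
\end{lemma}

\begin{proof}
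The matrix $G=\diag(w_J)^{1/2}M_{J,J}\diag(w_J)^{1/2}$ has the same nonzero eigenvalues as $H=H(w)$. Compute $T$ for $G$ by Lemma~\ref{lem:tail}, and set $\lambda=T/k$. By \eqref{eq:kyfan},
\begin{equation}\label{eq:lambda}
\tau_k(H)\le k\lambda\le3f_P(w)\qquad\text{for every $P$ of rank at most $k$}.
\end{equation}
Let $B=H+\lambda I$ and $v_i=\sqrt{w(i)}\,(B^\dagger)^{1/2}a_i$ for $i\in J$. Since $a_i\in\Range(B)$, we have $B^{1/2}v_i=\sqrt{w(i)}\,a_i$. The Gram matrix of the $v_i$ is $K=G(G+\lambda I)^\dagger$, so $\nm K\le1$. Also $\tr K\le2k$. For $\lambda>0$ this follows from $\tr K\le k+\tau_k(H)/\lambda$, and for $\lambda=0$ the rank of $G$ is at most $k$.

Call $i\in J$ \emph{light} if $K_{ii}\le\delta$, and let $N_0$ be the number of light indices. At most $2k/\delta$ indices are not light. If $N_0<1/\delta$, then $N\le h$ and we take $w^\pm=w/2$. Otherwise consider, for the light indices, the vectors
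\[
\tilde v_i=\frac1{\sqrt3}\Big(v_i,\ \frac1{\sqrt{N_0}},\ \sqrt{\frac{K_{ii}}{2k}}\Big)\in\R^{n+2}.
\]
Their Gram matrix can be computed from $K$. It is the average of three PSD matrices, each with norm at most $1$ and diagonal entries at most $\delta$. Lemma~\ref{lem:sign} gives signs with $\nm{\sum_i\xi_i\tilde v_i\tilde v_i\T}\le\eta$. Set $\xi_i=0$ for all other indices, and let $Y=\sum_{i\in J}\xi_iv_iv_i\T$. The three diagonal blocks of the signed sum yield
\begin{equation}\label{eq:three}
\nm Y\le3\eta,\qquad\Big|\sum_i\xi_i\Big|\le3\eta N_0,\qquad|\tr Y|\le6\eta k .
\end{equation}
Define $w^\pm(i)=(1\pm\xi_i)w(i)/2$. The second inequality in \eqref{eq:three} gives \eqref{eq:size}.

Fix $P$ and write $f=f_P(w)$. We have $2H(w^\pm)-H=\pm E$, where $E=B^{1/2}YB^{1/2}$. By \eqref{eq:lambda} and \eqref{eq:three},
\begin{equation}\label{eq:E}
\pm E\preceq3\eta B\preceq3\eta H+9\eta\,\frac fk\,I .
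\end{equation}
Let $C=B^{1/2}(I-P)B^{1/2}-\lambda I$. This symmetric matrix has the same eigenvalues as
\[
(I-P)B(I-P)-\lambda I=(I-P)H(I-P)-\lambda P .
\]
The sum of their absolute values is therefore at most $f+k\lambda\le4f$. It follows that
\begin{equation}\label{eq:trE}
\big|\tr((I-P)E)\big|=|\lambda\tr Y+\tr(YC)|\le6\eta k\lambda+12\eta f\le30\eta f .
\end{equation}
This proves \eqref{eq:fhalf}. Since
\[
2\widehat H_P(w^\pm)-\widehat H_P(w)=\pm\Big(E+\frac{\tr((I-P)E)}{k}\,I\Big),
\]
the bounds \eqref{eq:E} and \eqref{eq:trE} together prove \eqref{eq:Hhalf}.
\end{proof}

Repeated halving and merging is a familiar way to produce one small representative subset \cite{CLV17,DM24}. We need every block to be representative. We therefore keep both halves and mix them in a butterfly network.

\begin{theorem}\label{thm:paving}
Given the entries of $M=AA\T$ and $k\in[m]$, one can compute, deterministically and with $\tO(mk^{\omega-1})$ operations and $\tO(mk)$ memory, a weighted paving $w_1,\dots,w_q$ and a number $\gamma$ such that
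\[
\frac m{2k}<q\le\frac mk,\qquad |J_j|=O(k\log^4(2m)),\qquad 0\le\gamma\le\frac{16\,\tau_k(M)}{kq}\le\frac{32\,\tau_k(M)}m,
\]
and
\begin{equation}\label{eq:coherent}
H_j\preceq2H_i+\gamma I\qquad\text{for all }i,j\in[q].
\end{equation}
In particular, the paving has width at most $\gamma$.
\end{theorem}

\begin{proof}
Let $q=2^\ell$ be the largest power of two not exceeding $m/k$. If $\ell=0$, take $w_1=\one$ and $\gamma=0$. Otherwise set $\eta=1/(160\ell)$ and $L=\lceil\log_2(4m)\rceil$. Partition $[m]$ into $q$ sets of size at most $2k$, and let $w_u$, $u\in\{0,1\}^\ell$, be their indicator vectors. We perform $\ell$ rounds. In round $t$, for every pair $u,u'$ that differ exactly in bit $t$, we apply Lemma~\ref{lem:halve} to $w_u+w_{u'}$ and replace $w_u,w_{u'}$ by $w^+,w^-$. The weights always sum to $\one$.

Let $s_t$ be the largest support size after round $t$. By \eqref{eq:size}, $s_t\le(1+3\eta)s_{t-1}+h$. Hence, for all $t\le\ell$,
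\[
s_t\le(1+3\eta)^\ell(2k+\ell h)=O(k\ell^3L)=O(k\log^4(2m)).
\]
There are $\ell q/2$ calls to Lemma~\ref{lem:halve}, each using $\tO(k^\omega)$ operations and $\tO(k^2)$ memory. With the weights stored sparsely, this gives the stated costs.

Fix a projector $P$ of rank at most $k$. We claim that after round $t$, the matrix $\widehat H_P(w_u)$ lies between $(1-40\eta)^t$ and $(1+40\eta)^t$ times the average of the initial matrices $\widehat H_P(w_v)$ over the $2^t$ strings $v$ that agree with $u$ in bits $t+1,\dots,\ell$. This is trivial for $t=0$. The sets of strings attached to $u$ and $u'$ before round $t$ are disjoint and of equal size, and their union is the set attached to both afterwards. So the claim follows by induction from linearity and \eqref{eq:Hhalf}. The same argument applies to $f_P$, using \eqref{eq:fhalf}.

Since $(1-40\eta)^\ell\ge3/4$ and $(1+40\eta)^\ell\le e^{1/4}\le4/3$, the final weights, now numbered $w_1,\dots,w_q$, satisfy
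\begin{equation}\label{eq:final}
\frac3{4q}\widehat H_P(\one)\preceq\widehat H_P(w_j)\preceq\frac4{3q}\widehat H_P(\one),\qquad
\frac3{4q}f_P(\one)\le f_P(w_j)\le\frac4{3q}f_P(\one).
\end{equation}
The construction does not depend on $P$, so \eqref{eq:final} holds for all $P$ of rank at most $k$. Choose $P$ with $f_P(w_1)=\tau_k(H_1)$. Then
\[
H_j\preceq\widehat H_P(w_j)\preceq\frac{16}9\widehat H_P(w_i)\preceq\frac{16}9H_i+\Big(\frac{16}9\Big)^2\frac{\tau_k(H_1)}k\,I .
\]
Apply Lemma~\ref{lem:tail} to the weighted Gram matrix of the first block to obtain $T\in[\tau_k(H_1),3\tau_k(H_1)]$, and set $\gamma=4T/k$. Then \eqref{eq:coherent} holds.

Next choose $P$ with $f_P(\one)=\tau_k(A\T A)=\tau_k(M)$. Then \eqref{eq:kyfan} and \eqref{eq:final} give $\tau_k(H_1)\le4\tau_k(M)/(3q)$, and so $\gamma\le16\tau_k(M)/(kq)$. Finally, $Q_iH_iQ_i=0$, so \eqref{eq:coherent} implies $Q_iH_jQ_i\preceq\gamma I$.
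\end{proof}

\begin{remark}
Suppose that $\tau_k(M)>0$. With this paving, Theorem~\ref{thm:rate} gives the deterministic convergence factor
\[
1-\frac{k\,\simi^2(A)}{16\sum_{j>k}\sigma_j^2(A)}
\]
for blocks of $\tO(k)$ rows. Rates of this form were obtained in expectation in \cite{DY24}, after a randomized Hadamard transform. No assumption on the coherence of the original rows is needed here.
\end{remark}

\section{Deterministic solvers for positive semidefinite systems}\label{sec:solver}

Algorithm~\ref{alg:block} with the paving above already gives \eqref{eq:cost} with $\kappa$ in place of $\sqrt\kappa$. To obtain the square root, we use the standard accelerated proximal point scheme \cite{FGKS15,LMH15}, with block GMIRK as the inner solver. The result is Algorithm~\ref{alg:solver}.

\begin{algorithm}[htpb]
\caption{Accelerated block GMIRK method for $My=b$}\label{alg:solver}
\begin{algorithmic}
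\Require $M$, $b$, $k$, $\kappa$ and $\varepsilon$.
\begin{enumerate}
\item[1:] If $\kappa>m^2$, run CG from zero until it terminates, and return the result.
\item[2:] Compute the paving and the number $\gamma$ of Theorem~\ref{thm:paving}. If $\gamma=0$, return the vector $y$ supported on $J_1$ with $y_{J_1}=M_{J_1,J_1}^\dagger b_{J_1}$.
\item[3:] Set $M_\gamma=M+\gamma I$, $\chi=1+32\kappa$, $\alpha=\frac{\sqrt\chi-1}{\sqrt\chi+1}$ and $y_{-1}=y_0=0$.
\item[4:] For $t=0,1,\dots,\lceil2\sqrt\chi\ln(8\sqrt\chi/\varepsilon)\rceil-1$, do the following.
\begin{enumerate}
\item[(a)] Set $\bar y_t=y_t+\alpha(y_t-y_{t-1})$.
\item[(b)] Apply $1+\lceil12q\ln(64\chi)\rceil$ iterations of Algorithm~\ref{alg:block}, implemented as in Lemma~\ref{lem:cost}, to $M_\gamma z=b-M\bar y_t$. Call the result $z_t$.
\item[(c)] Set $y_{t+1}=\bar y_t+z_t$.
\end{enumerate}
\end{enumerate}
\Ensure The last iterate.
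\end{algorithmic}
\end{algorithm}

We first check that the paving remains good for the shifted matrix $M_\gamma$. We then bound the effect of the inexact inner solves.

\begin{lemma}\label{lem:inner}
In Step 4 of Algorithm~\ref{alg:solver}, let $z_t^\star=M_\gamma^{-1}(b-M\bar y_t)$. Then
\[
\|z_t-z_t^\star\|_{M_\gamma}\le\frac1{64\chi}\|z_t^\star\|_{M_\gamma}.
\]
\end{lemma}

\begin{proof}
We have $M_\gamma=\tilde A\tilde A\T$ with $\tilde A=[A,\ \sqrt\gamma I]$. Let $(x,v)\in\R^n\times\R^m$ be orthogonal to the rows of $\tilde A$ in $J_i$. Then $\inn{a_l,x}=-\sqrt\gamma\,v_l$ for $l\in J_i$. All weights are at most one, so $x\T H_ix\le\gamma\nmsq v$. By \eqref{eq:coherent}, for every $j$,
\[
\sum_lw_j(l)\big(\inn{a_l,x}+\sqrt\gamma\,v_l\big)^2\le2x\T H_jx+2\gamma\nmsq v\le2\gamma\nmsq x+6\gamma\nmsq v .
\]
Thus the paving has width at most $6\gamma$ for $\tilde A$. Since $\simi^2(\tilde A)\ge\gamma$, the factor in Theorem~\ref{thm:rate} is at most $1-1/(6q)$. The error of the iterate $\tilde A\T z$ has norm $\|z-z_t^\star\|_{M_\gamma}$, and the iteration starts at $z=0$. The claim follows from the number of iterations.
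\end{proof}

\begin{lemma}\label{lem:outer}
Suppose that \eqref{eq:kappa} holds and $b\in\Range(M)$, and let $y^\star=M^\dagger b$. Then the iterates in Step 4 of Algorithm~\ref{alg:solver} satisfy
\[
\|y_t-y^\star\|_M\le8\sqrt\chi\,\Big(1-\frac1{2\sqrt\chi}\Big)^t\|y^\star\|_M .
\]
\end{lemma}

\begin{proof}
Let $e_t=M^{1/2}(y_t-y^\star)$ and $\bar e_t=(1+\alpha)e_t-\alpha e_{t-1}$. Then $z_t^\star=-M_\gamma^{-1}M^{1/2}\bar e_t$, and so $\|z_t^\star\|_{M_\gamma}\le\nm{\bar e_t}$. Let $S$ be the restriction of $I-MM_\gamma^{-1}=\gamma M_\gamma^{-1}$ to $\Range(M)$, and let $\Delta_t=M^{1/2}(z_t-z_t^\star)$. By Lemma~\ref{lem:inner} and $M\preceq M_\gamma$,
\begin{equation}\label{eq:rec}
e_{t+1}=S\bar e_t+\Delta_t,\qquad\nm{\Delta_t}\le\frac{\nm{\bar e_t}}{64\chi}.
\end{equation}
Theorem~\ref{thm:paving} and \eqref{eq:kappa} give $\gamma\le32\kappa\lami(M)$. Hence every eigenvalue $\nu$ of $S$ satisfies
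\[
0\le\nu\le1-\frac1\chi=\frac{4\alpha}{(1+\alpha)^2}.
\]
Therefore $X^2-\nu(1+\alpha)X+\nu\alpha$ has nonpositive discriminant, and its two roots have modulus $\sqrt{\nu\alpha}\le\rho:=1-1/\sqrt\chi$.

Define $U_{-1}=0$, $U_0=I$ and $U_{t+1}=S((1+\alpha)U_t-\alpha U_{t-1})$. On an eigenvector of $S$ with roots $X_1,X_2$, the operator $U_t$ acts as $\sum_{i=0}^tX_1^iX_2^{t-i}$. Since $S$ is symmetric, $\nm{U_t}\le(t+1)\rho^t$. From \eqref{eq:rec} and $e_{-1}=e_0$,
\begin{equation}\label{eq:duhamel}
e_t=(U_t-\alpha SU_{t-1})e_0+\sum_{i=0}^{t-1}U_{t-1-i}\Delta_i .
\end{equation}

Let $\phi=1-1/(2\sqrt\chi)$ and $C=8\sqrt\chi\,\nm{e_0}$. Note that $\phi\ge1/2$ and $\rho\le\phi^2$. We prove $\nm{e_t}\le C\phi^t$ by induction, the cases $t=-1,0$ being clear. Since $\nm{\alpha S}\le\rho$ and $(t+1)\phi^t\le1/(1-\phi)$, the first term in \eqref{eq:duhamel} has norm at most
\[
2(t+1)\phi^{2t}\nm{e_0}\le4\sqrt\chi\,\phi^t\nm{e_0}=\tfrac12C\phi^t .
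\]
For $0\le i<t$, the induction hypothesis gives $\nm{\bar e_i}\le4C\phi^i$. So the sum in \eqref{eq:duhamel} has norm at most
\[
\frac{4C}{64\chi}\sum_{j=0}^{t-1}(j+1)\phi^{2j}\phi^{t-1-j}\le\frac{C\phi^{t-1}}{16\chi(1-\phi)^2}=\frac{C\phi^{t-1}}4\le\tfrac12C\phi^t .
\]
This completes the induction.
\end{proof}

\subsection{Complexity analysis}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $M\in\R^{m\times m}$ be a nonzero PSD matrix given by its entries, and let $b\in\Range(M)$. Suppose that $k\in[m]$ and $\kappa\ge1$ are given and satisfy
\[
\sum_{j>k}\lambda_j(M)\le\kappa\,m\,\lami(M).
\]
For every $\varepsilon\in(0,1/2]$, Algorithm~\ref{alg:solver} is deterministic and returns $y$ with
\[
\|y-M^\dagger b\|_M\le\varepsilon\,\|M^\dagger b\|_M .
\]
It uses
\[
\tO\big(mk^{\omega-1}+m^2\sqrt\kappa\,\log(1/\varepsilon)\big)
\]
exact arithmetic operations, and $\tO(mk)$ memory in addition to read-only access to $M$.
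\end{theorem}

\begin{proof}
Suppose that $\kappa>m^2$. In exact arithmetic, CG reaches $M^\dagger b$ in at most $m$ steps. This takes $O(m^3)=O(m^2\sqrt\kappa)$ operations and $O(m)$ memory.

From now on $\kappa\le m^2$, so that $\log\chi=O(\log(2m))$. The paving costs $\tO(mk^{\omega-1})$ operations. Suppose that $\gamma=0$. Then \eqref{eq:coherent} gives $A\T A\preceq2qH_1$, so the rows in $J_1$ span the row space of $A$. Hence $A_{J_1}x=b_{J_1}$ has the same solutions as \eqref{eq:Ax}. The vector returned in Step 2 satisfies $A\T y=A_{J_1}^\dagger b_{J_1}=A^\dagger b$, and its error is zero.

In the remaining case, the accuracy follows from Lemma~\ref{lem:outer}. The blocks have size at most $s=\tO(k)$, and $qs=\tO(m)$. The preprocessing of Lemma~\ref{lem:cost} is done once, for $M_\gamma$. It takes $O(qs^\omega)=\tO(mk^{\omega-1})$ operations and $O(qs^2)=\tO(mk)$ memory. An outer iteration consists of one product with $M$ and $O(q\log\chi)$ inner iterations of cost $O(ms)$, so it costs $\tO(m^2)$. There are $\tO(\sqrt\kappa\log(1/\varepsilon))$ outer iterations, and they store only a constant number of additional vectors.
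\end{proof}

\begin{corollary}\label{cor:krr}
Let $K\in\R^{m\times m}$ be a PSD kernel matrix given by its entries, and let $\mu>0$. Suppose that $k\in[m]$ is given and is at least twice the effective dimension $\tr(K(K+\mu I)^{-1})$. Then the kernel ridge regression system $(K+\mu I)y=b$ can be solved deterministically, to relative error $\varepsilon\in(0,1/2]$ in the $(K+\mu I)$-norm, in $\tO(mk^{\omega-1}+m^2\log(1/\varepsilon))$ operations.
\end{corollary}

\begin{proof}
Each eigenvalue of $K$ larger than $\mu$ contributes more than $1/2$ to the effective dimension. So $\lambda_j(K+\mu I)\le2\mu$ for $j>k$, and Theorem~\ref{thm:main} applies with $\kappa=2$.
\end{proof}

\begin{remark}\label{rem:compare}
We compare Theorem~\ref{thm:main} with the randomized results for PSD systems, up to logarithmic factors. For $\kappa=O(1)$ it matches the bound of \cite{DY24}, and for $\omega=3$ it matches the accelerated bound of \cite{DNRY25}. The guarantee of \cite{DNRY25} stores a transformed copy of $M$. The method of \cite{LR25} avoids this, but its cost is linear in $\kappa$. Theorem~\ref{thm:main} has both the small memory and the square root. For $k\le m^{1/(\omega-1)}$ it also matches the running time that \cite{DS25} gives under \eqref{eq:kappa}. For larger $k$ the randomized term $k^\omega$ of \cite{DS25} is better than ours, and \cite{DS25} also allows weaker averages of the tail eigenvalues.
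\end{remark}

\subsection{A variant without preprocessing}
The constants in Theorem~\ref{thm:paving} are large. If we have a bound on $\lambda_{k+1}(M)$, rather than on the mean of the tail, we can use an arbitrary partition and let the inertial term remember a few selected directions.

Partition $[m]$ into $q=\lceil m/s\rceil$ blocks of size at most $s$, fix $\lambda>0$, and start from $x^{(0)}=0$ and the subspace $V=\{0\}$. At iteration $t$, let $r=Ax^{(t)}-b$, stop if $r=0$, and let $J$ be a block with the largest $\nm{r_J}$. With $\Pi_V$ the orthogonal projector onto $V$, set
\begin{equation}\label{eq:lazy}
\begin{gathered}
g=A_J\T r_J,\qquad d=g-\Pi_Vg,\qquad x^{(t+1)}=x^{(t)}-\frac{\nmsq{r_J}}{\nmsq d}\,d,\\
\text{and replace $V$ by $V+\Span\{d\}$ if $\nmsq d>2\lambda\nmsq{r_J}$.}
\end{gathered}
\end{equation}
A direction is thus remembered only when it fails to give enough progress. Residual-weighted directions like $g$ are used in \cite{CH22}, and a randomly chosen subspace constraint is used in \cite{LR25}. The volume argument below is of the kind used for greedy reduced bases \cite{DPW13}.

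\begin{theorem}\label{thm:lazy}
Let $1\le k<m$, let $\lambda>0$ satisfy $\lambda_{k+1}(M)\le\lambda\le\lambda_1(M)$, and let $s\in[m]$ satisfy $s\ge k\log_2(\lambda_1(M)/\lambda)$. For a consistent system, the iterates \eqref{eq:lazy} satisfy
\[
\nmsq{x^{(t)}-A^\dagger b}\le\exp\Big(-\frac{(t-s)\,\lami(M)}{2q\lambda}\Big)\nmsq{A^\dagger b},\qquad t\ge s .
\]
Run from the entries of $M$, the method reaches $y$ with $\|y-M^\dagger b\|_M\le\varepsilon\|M^\dagger b\|_M$, for $\varepsilon\in(0,1/2]$, within
\[
O\Big(ms^2+m^2\,\frac{\lambda}{\lami(M)}\,\log(1/\varepsilon)\Big)
\]
exact arithmetic operations.
\end{theorem}

\begin{proof}
Let $e=x^{(t)}-A^\dagger b\in\Range(A\T)$, and suppose that $e\perp V$, as is true initially. Then $\inn{d,e}=\inn{g,e}=\nmsq{r_J}>0$. So the step is defined, and the new error is orthogonal to both $V$ and $d$. The squared error decreases by $\nm{r_J}^4/\nmsq d$. If $V$ is not enlarged, this decrease is at least
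\[
\frac{\nmsq{r_J}}{2\lambda}\ge\frac{\nmsq r}{2q\lambda}\ge\frac{\lami(M)}{2q\lambda}\nmsq e .
\]
The convergence bound follows once we show that $V$ is enlarged at most $s$ times.

Let $g_1,\dots,g_N$ be the vectors $g/\nm{r_J}$ at the first $N\ge1$ enlargements. Each has squared distance greater than $2\lambda$ from the span of its predecessors. So their Gram determinant exceeds $(2\lambda)^N$. Let $P$ project onto the span of the leading $\min\{k,n\}$ right singular vectors of $A$, and let
\[
D=\sqrt{\lambda/\lambda_1(M)}\,P+(I-P).
\]
Then $\nmsq{DA\T}\le\lambda$. Each $g_i$ is $A\T$ times a unit vector, so by Hadamard's inequality the Gram determinant of $Dg_1,\dots,Dg_N$ is at most $\lambda^N$. The map $D^{-1}$ multiplies squared $N$-dimensional volumes by at most $(\lambda_1(M)/\lambda)^k$. Hence $2^N\le(\lambda_1(M)/\lambda)^k$, and $N\le s$.

For the implementation, maintain $y$ and $r=My-b$. For each remembered direction $d_i=A\T p_i$, store $p_i$, $Mp_i$ and $p_i\T Mp_i$. These directions are mutually orthogonal. Let $z$ be $r_J$ extended by zeros. Then $d=A\T p$ with
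\[
p=z-\sum_i\frac{z\T Mp_i}{p_i\T Mp_i}\,p_i .
\]
The vector $z$ has at most $s$ nonzero entries and the sum has at most $s$ terms. So $p$, $Mp$, $\nmsq d=p\T Mp$, and the updates of $y$ and $r$ cost $O(ms)$. At most $s+\lceil4q(\lambda/\lami(M))\ln(1/\varepsilon)\rceil$ iterations are needed, and $q\le2m/s$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

We have shown that, in exact arithmetic, the running times of \cite{DY24,DNRY25} for dense PSD systems with large outlying eigenvalues can be attained without randomness, up to logarithmic factors. The two ingredients of GMIRK play separate roles. The greedy rule replaces the random choice of a block. The inertial step, on a coherent paving, removes the outlying eigenvalues.

The results are theoretical. We have not studied rounding errors or carried out numerical experiments, and we have not optimized the logarithmic factors. Two questions remain open. The first is whether the term $mk^{\omega-1}$ can be reduced deterministically to the $k^\omega$ of \cite{DS25}. The second is whether a comparable deterministic bound holds for a general matrix $A$ when $AA\T$ is not available. Our algorithms use the entries of $AA\T$ both to build the paving and to keep the whole residual up to date.

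\begin{thebibliography}{99}

\bibitem{ADVXXZ25} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In \emph{Proc. SODA}, 2025.

\bibitem{AL86} O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.}, 48:499--523, 1986.

\bibitem{BW18} Z.-Z. Bai and W.-T. Wu. On greedy randomized Kaczmarz method for solving large sparse linear systems. \emph{SIAM J. Sci. Comput.}, 40:A592--A606, 2018.

\bibitem{BDMRSW24} R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva, and D. P. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. arXiv:2305.05826.

\bibitem{CLV17} D. Calandriello, A. Lazaric, and M. Valko. Distributed adaptive sampling for kernel matrix approximation. In \emph{Proc. AISTATS}, 2017.

\bibitem{CH22} J.-Q. Chen and Z.-D. Huang. On a fast deterministic block Kaczmarz method for solving large-scale linear systems. \emph{Numer. Algorithms}, 89:1007--1029, 2022.

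\bibitem{CMM17} M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In \emph{Proc. SODA}, 2017.

\bibitem{DLNR24} M. Derezi\'nski, D. LeJeune, D. Needell, and E. Rebrova. Fine-grained analysis and faster algorithms for iteratively solving linear systems. arXiv:2405.05818.

\bibitem{DNRY25} M. Derezi\'nski, D. Needell, E. Rebrova, and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673.

\bibitem{DS25} M. Derezi\'nski and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.

\bibitem{DY24} M. Derezi\'nski and J. Yang. Solving dense linear systems faster than via preconditioning. In \emph{Proc. STOC}, 2024.

\bibitem{DPW13} R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.}, 37:455--466, 2013.

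\bibitem{DM24} R. Dwivedi and L. Mackey. Kernel thinning. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem{EJ26} E. Ezeunala and H. Jiang. Kadison--Singer in deterministic polynomial time. arXiv:2609.17266.

\bibitem{FGKS15} R. Frostig, R. Ge, S. Kakade, and A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. In \emph{Proc. ICML}, 2015.

\bibitem{GO12} M. Griebel and P. Oswald. Greedy and randomized versions of the multiplicative Schwarz method. \emph{Linear Algebra Appl.}, 437:1596--1610, 2012.

\bibitem{Har09} N. J. A. Harvey. Algebraic algorithms for matching and matroid problems. \emph{SIAM J. Comput.}, 39:679--702, 2009.

\bibitem{HWD23} S. He, Z. Wang, and Q.-L. Dong. Inertial randomized Kaczmarz algorithms for solving coherent linear systems. arXiv preprint, 2023.

\bibitem{IMH82} O. H. Ibarra, S. Moran, and R. Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. \emph{J. Algorithms}, 3:45--56, 1982.

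\bibitem{Kac37} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, 35:355--357, 1937.

\bibitem{KG85} W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. \emph{Theoret. Comput. Sci.}, 36:309--317, 1985.

\bibitem{LWBX22} W. Li, Q. Wang, W. Bao, and L. Xing. Kaczmarz method with oblique projection. \emph{Results Appl. Math.}, 16:100342, 2022.

\bibitem{LMH15} H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. In \emph{Proc. NeurIPS}, 2015.

\bibitem{LR25} J. Lok and E. Rebrova. Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations. arXiv:2506.09394.

\bibitem{MS04} M. Mucha and P. Sankowski. Maximum matchings via Gaussian elimination. In \emph{Proc. FOCS}, 2004.

\bibitem{MM17} C. Musco and C. Musco. Recursive sampling for the Nystr\"om method. In \emph{Proc. NeurIPS}, 2017.

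\bibitem{NT14} D. Needell and J. A. Tropp. Paved with good intentions: analysis of a randomized block Kaczmarz method. \emph{Linear Algebra Appl.}, 441:199--221, 2014.

\bibitem{San05} P. Sankowski. Subquadratic algorithm for dynamic shortest distances. In \emph{Proc. COCOON}, 2005.

\bibitem{SV09} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.

\bibitem{SHZX23} Y. Su, D. Han, Y. Zeng, and J. Xie. On greedy multi-step inertial randomized Kaczmarz method for solving linear systems. arXiv:2308.00467.

\bibitem{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{WX08} A. Wigderson and D. Xiao. Derandomizing the Ahlswede--Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. \emph{Theory Comput.}, 4:53--76, 2008.

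\end{thebibliography}

\end{document}
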